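# Under Nondegeneracy, p + 2 Benders Constraints Define the Linear Programming Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many constraints of Benders's master problem can be binding at the optimum of its linear programming relaxation. We ask how many must be kept for that optimum to remain the only one. Let $p\ge1$ be the number of basic integer-constrained variables. Balas and Bergthaller stated that $p+1$ constraints suffice, while Steinitz's theorem on convex hulls gives $2p$ at a nondegenerate optimum. We show that if the optimum and the dual solutions that generate the binding constraints are nondegenerate, then $p+2$ suffice. This is best possible for every $p\ge2$. Geometrically, every interior point of a simple $p$-polytope is interior to the convex hull of at most $p+2$ vertices, one of which may be prescribed. Under the same assumptions we give a polynomial-time procedure for generating the constraints.

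## 1. Introduction

Let a mixed integer program be given in the form

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge0,\ 0\le y\le q,\ y\in\Omega\},$$

where $A$ has full row rank $m$ and $\Omega$ is finite. Let $u^k$, $k\in S$, be the extreme points and $v^k$, $k\in T$, the extreme directions of $U=\{u\mid uA\le c\}$. The master problem of Benders [3] is

$$(P_1)\qquad\begin{aligned}&\min\ w_0\\ &w_0\ge gy+u^k(b-Dy), && k\in S,\\ &0\ge v^k(b-Dy), && k\in T,\\ &0\le y\le q,\quad y\in\Omega .\end{aligned}$$

Dropping $y\in\Omega$ turns $(P)$ and $(P_1)$ into linear programs $(LP)$ and $(LP_1)$. We assume throughout:

**(A1)** $(LP)$ has an optimal basis in which every basic variable is strictly between its bounds and every nonbasic variable has a nonzero reduced cost.

Let $(\bar x,\bar y)$ be the corresponding solution, let $\bar w_0=c\bar x+g\bar y$, and suppose that $p\ge1$ components of $y$ are basic. A constraint indexed by $S$ or $T$ is *binding* if it is tight at $(\bar w_0,\bar y)$.

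Call a set of constraints indexed by $S$ or $T$ *defining* if $(\bar w_0,\bar y)$ is the unique minimizer of $w_0$ subject to these constraints and $0\le y\le q$. If $\bar y\notin\Omega$, a master problem started from a defining set improves on the bound $\bar w_0$ at its first iteration. Nonbinding constraints can always be deleted from a defining set.

Balas and Bergthaller [1] proposed starting Benders's method from a small set of binding constraints generated by pivoting. They state, in their Section 3, that some $p+1$ of these yield a linear program with the same optimal solutions as $(LP_1)$. By Carathéodory's theorem, $p+1$ constraints do reproduce the optimal *value*. As we shall see, they need not reproduce the optimal *solution set*, and under (A1) alone $2p$ may be required.

The example requiring $2p$ has highly degenerate tableaus. So we ask what happens when the binding constraints are nondegenerate in the usual sense of the simplex method:

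**(A2)** Each binding $u^k$ satisfies exactly $m$ of the inequalities $uA\le c$ with equality. Each binding $v^k$ satisfies exactly $m-1$ of the inequalities $vA\le0$ with equality.

In this paper we prove that under (A1) and (A2) every binding constraint belongs to a defining set of at most $p+2$ constraints. For no $p\ge2$ can this be lowered to $p+1$.

The underlying question is geometric. Steinitz [10] proved that a point interior to the convex hull of a set in $R^p$ is interior to the convex hull of at most $2p$ of its members. The closest refinement we know is the bound $2p-k+1$, valid when the point lies in the relative interior of a $k$-simplex spanned by the set; see Bonnice and Reay [4] and Clay, Jordán and Tóth [6, Corollary 3.5]. Even for simple polytopes this can be as large as $3p/2+1$: at the center of a product of two $(p/2)$-simplices, Birkhoff's theorem on doubly stochastic matrices forces $k=p/2$. The quantitative [8] and colourful [2] versions of Steinitz's theorem retain the number $2p$. We show that for simple polytopes the sharp bound is $p+2$.

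Later criteria for choosing Benders constraints, such as those in [5, 9], assess one constraint at a time and address a different question.

Section 2 characterizes defining sets and gives the lower bounds. Section 3 proves the upper bound. Section 4 turns the proof into a procedure, which is illustrated in Section 5.

## 2. The Defining Sets of $(LP_1)$

Let $a_j$ and $d_j$ be the columns of $A$ and $D$. Let $I_x,I_y$ index the basic components of $x,y$, and $J_x,J_y$ the nonbasic ones. Let $\bar u$ be the simplex multipliers of the optimal basis.

Every constraint indexed by $S$ or $T$ has the form

$$u_0(w_0-gy)-u(b-Dy)\ge0,\tag{1}$$

where $(u,u_0)$ generates an extreme ray of $\{(u,u_0)\mid uA\le u_0c,\ u_0\ge0\}$. At $(\bar w_0,\bar y)$ the left side equals $(u_0c-uA)\bar x$. Hence (1) is binding if and only if

$$ua_j=u_0c_j,\qquad j\in I_x.\tag{2}$$

Since $|I_x|=m-p$, the solutions of (2) form a space of dimension $p+1$. We identify each solution with its slack vector $z$, given by

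$$z_0=u_0,\qquad z_j=u_0c_j-ua_j\quad(j\in J_x).$$

This map is injective because $A$ has full row rank. Put $J=J_x\cup\{0\}$, let $L\subseteq R^J$ be the space of these slack vectors, and let

$$C=\{z\in L\mid z\ge0\}.$$

Choose one nonzero vector on each extreme ray of $C$, and call these the *generators*. They correspond to the binding constraints. By (A1), the slack vector $\bar z$ of $(\bar u,1)$ is strictly positive. Interiors of cones are taken relative to $L$.

**Theorem 1.** Assume (A1). A set $W$ of generators is defining if and only if $\bar z$ is interior to $\operatorname{cone}W$.

*Proof.* Put $\Delta w=w_0-\bar w_0$ and $\Delta y=y-\bar y$. A binding constraint (1) reads $\ell(z)\ge0$, where

$$\ell(z)=u_0\Delta w+(uD-u_0g)\Delta y.$$

For fixed $(\Delta w,\Delta y)$ this is a linear functional on $L$. Writing $\bar g_j=g_j-\bar ud_j$, we have

$$\ell(\bar z)=\Delta w-\sum_{j\in J_y}\bar g_j\Delta y_j.\tag{3}$$

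The $p+1$ functionals $u_0$ and $ud_j-u_0g_j$, $j\in I_y$, form a basis of the dual of $L$. Indeed, if all of them vanish, then $u_0=0$ and $u$ is orthogonal to every basic column, so $u=0$.

Suppose $\bar z$ is interior to $\operatorname{cone}W$. Let $(w_0,y)$ satisfy the bounds and the constraints in $W$, with $\Delta w\le0$. Then $\ell\ge0$ on $\operatorname{cone}W$, so $\ell(\bar z)\ge0$. By (A1), each term $\bar g_j\Delta y_j$ in (3) is nonnegative, and is positive unless $\Delta y_j=0$. Therefore $\Delta w=0$, $\Delta y_j=0$ for $j\in J_y$, and $\ell(\bar z)=0$. Since $\bar z$ is interior, $\ell$ vanishes on $L$. Thus $\Delta y_j=0$ for $j\in I_y$ as well.

If $\bar z$ is not interior, some nonzero functional is nonnegative on $W$ and nonpositive at $\bar z$. It equals $\ell$ for some $(\Delta w,\Delta y)\ne0$ with $\Delta y_j=0$ on $J_y$, and (3) gives $\Delta w\le0$. By (A1), a short step in this direction respects the bounds. Hence $W$ is not defining. Q.E.D.

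A defining set thus has at least $p+1$ members. Steinitz's theorem, applied to a bounded cross-section of $C$, gives one with at most $2p$.

**Remark 1.** Every polytope occurs in this way. Let $U=\{u\in R^p\mid uA\le c\}$ be an irredundant description of a polytope, with $c>0$. Let $D$ be the identity matrix, and take $g=0$, $b=(\frac12,\dots,\frac12)$, $q=(1,\dots,1)$ and $\Omega=\{0,1\}^p$.

The basis consisting of $y$ satisfies (A1), with $\bar x=0$ and $\bar u=0$. Every vertex of $U$ is binding, and (A2) holds exactly when $U$ is simple. A set of vertices is defining exactly when $0$ is interior to its convex hull. Taking $U$ to be a polygon shows, incidentally, that the number of binding constraints can exceed the bound $2^p$ of [1, Corollary 2.1].

**Theorem 2.** For every $p\ge2$ there is

(i) a problem satisfying (A1) in which every defining set has $2p$ members;

(ii) a problem satisfying (A1) and (A2) in which every defining set has at least $p+2$ members.

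*Proof.* We use Remark 1. For (i), take $U=\{u\mid\sum|u_i|\le1\}$. If one of its $2p$ vertices is removed, the others lie in a closed halfspace with $0$ on its boundary.

For (ii), take

$$U=\{u\mid u_i\ge-1\ (i=1,\dots,p),\ \ u_1+\dots+u_{p-1}\le1,\ \ u_p\le p-1\}.$$

This is the product of a simplex and a segment, so it is simple. Number the slacks of the simplex $1,\dots,p$, and put $z_{p+1}=u_0+u_p$ and $z_{p+2}=(p-1)u_0-u_p$. Then

$$z_1+\dots+z_p=z_{p+1}+z_{p+2}=pz_0,$$

so $z_0$ can be left out. The generators may be taken as the vectors $[i,j]$ with ones in positions $i\le p$ and $j\in\{p+1,p+2\}$, and zeros elsewhere. Also $\bar z=(1,\dots,1,p-1)$.

A defining set of $p+1$ generators would be a basis in which $\bar z$ has positive coefficients. Every index $i\le p$ must occur in it, so one index occurs twice and the others once. The generators whose index occurs once have coefficient $1$. The other two have coefficients $\theta$ and $1-\theta$, with $0<\theta<1$, and exactly one of them contributes to coordinate $p+1$. Then $\bar z_{p+1}$ is not an integer, a contradiction. Q.E.D.

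## 3. Defining Sets with p + 2 Members

In this section $C=\{z\in L\mid z\ge0\}$, where $L\subseteq R^J$ is any space of dimension $p+1$ containing a strictly positive vector. Let $Z(z)$ denote the set of zero coordinates of $z$. For $I\subseteq J$, let $z_I$ be the restriction of $z$ to $I$, and put

$$L_I=\{z\in L\mid z_I=0\},\qquad C_I=C\cap L_I.$$

Call $C$ *simple* if every generator has exactly $p$ zero coordinates. For the cone of Section 2 this is (A2).

Let $C$ be simple and let $r$ be a generator. The $p$ coordinates in $Z(r)$ are linearly independent on $L$. For $i\in Z(r)$, the face $C_{Z(r)\setminus\{i\}}$ is therefore two-dimensional. Denote its second generator by $r^i$; it is obtained from $r$ by one pivot. We use three standard facts.

**(a)** The generator $r^i$ is positive in coordinate $i$ and zero on $Z(r)\setminus\{i\}$. Exactly one coordinate that is positive in $r$ is zero in $r^i$.

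**(b)** The vectors $r$ and $r^i$, $i\in Z(r)$, form a basis of $L$. The coefficient of $r^i$ in the expansion of $z\in L$ is $z_i/r^i_i$.

**(c)** If $C_I\ne\{0\}$, then $L_I$ has dimension $p+1-|I|$, and $C_I$ is a simple cone in the coordinates $J\setminus I$. In particular, it contains a vector positive on $J\setminus I$. Its generators are those of $C$ that vanish on $I$.

The usual constructive proof of Carathéodory's theorem (see [7]) repeatedly subtracts the largest possible multiple of a generator. If each subtraction creates exactly one new zero, the result is a basis with positive coefficients. A tie in the ratio test creates several zeros and loses dimensions.

We shall break each tie by using a coordinate that is very small but positive, in a way that leaves another such coordinate for the next tie. Only the first small coordinate costs an extra generator.

Say that a generator *links* two disjoint sets of coordinates if it has a positive coordinate in each.

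**Lemma 1.** Let $C$ be simple. Let $M_0,M_1$ be disjoint sets linked by a generator $f$, with $C_{M_1}\ne\{0\}$. Then there are a generator $r$ of $C_{M_1}$ and an index $i\in M_1$ such that $r^i$ has a positive coordinate in $M_0$.

*Proof.* Put

$$\varphi(z)=\sum_{j\in M_0}z_j,\qquad \psi(z)=\sum_{j\in Z(f)}z_j.$$

By (c), some generators of $C_{M_1}$ have $\varphi>0$. Among them let $r$ minimize $\psi/\varphi$, and let $\rho$ be the minimum. On $C$, the function $\psi$ vanishes only at multiples of $f$, and $f\notin C_{M_1}$. Hence $\rho>0$.

The functional $\chi=\psi-\rho\varphi$ is nonnegative on $C_{M_1}$, zero at $r$, and negative at $f$. Expanding $f$ by (b), we find $i\in Z(r)$ with $\chi(r^i)<0$. Then $r^i\notin C_{M_1}$, so $i\in M_1$ by (a). Moreover $\rho\varphi(r^i)>\psi(r^i)\ge0$. Q.E.D.

The next lemma breaks ties.

**Lemma 2.** Let $C$ be simple and let $N\subseteq J$ satisfy $C_N\ne\{0\}$. Let $\alpha,\beta\in R^N$ be nonnegative. Suppose that their zero sets $M_0=Z(\alpha)$ and $M_1=Z(\beta)$ are disjoint and linked by a generator, and that $|M_1|\ge2$. Then there are a set $G$ of generators and positive numbers $\sigma,\tau,\gamma_s$ such that

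$$\zeta=\sigma\alpha+\tau\beta-\sum_{s\in G}\gamma_s s_N\tag{4}$$

has the following properties:

(i) $\zeta\ge0$ and $\zeta\ne0$;

(ii) the set $I=Z(\zeta)$ has $|G|+1$ elements;

(iii) the vectors $\alpha_I$, $\beta_I$ and $s_I$, $s\in G$, span $R^I$.

*Proof.* We use induction on $|N|$. Take $r$ and $i$ from Lemma 1, and put

$$s=r^i,\qquad \alpha'=\alpha-\frac{\alpha_i}{s_i}\,s_N .$$

Since $M_0$ and $M_1$ are disjoint, $\alpha$ is positive on $M_1$. We have $\alpha'_i=0$, and by (a), $\alpha'_j=\alpha_j>0$ for $j\in M_1\setminus\{i\}$. By the choice of $s$, the vector $\alpha'$ has a negative coordinate in $M_0$. Consequently the largest $t$ for which

$$\beta'=\beta+t\alpha'\tag{5}$$

is nonnegative is positive and finite. Fix this $t$.

The zero set of $\beta'$ is $\{i\}\cup H$, where $H$ is nonempty and disjoint from $M_1$. For $j\in H$ we have $\beta_j>0$, hence $\alpha'_j<0$, hence $s_j>0$. Since $j\ne i$, fact (a) gives

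$$r_j>0\qquad\text{for all }j\in H.\tag{6}$$

Suppose first that $H=\{j\}$. Take $G=\{s\}$ and $\zeta=\beta'$, which has the form (4). Property (i) holds because $\beta'$ is positive on the nonempty set $M_1\setminus\{i\}$. Property (ii) holds with $I=\{i,j\}$. Property (iii) follows from $s_i>0$ and $\beta_i=0<\beta_j$.

Now suppose $|H|\ge2$. Pass to the cone $C_{\{i\}}$ and the set $N'=N\setminus\{i\}$, with $(\beta_{N'},\beta'_{N'})$ in place of $(\alpha,\beta)$. The new zero sets are $M_1\setminus\{i\}$ and $H$.

To see that they are linked in $C_{\{i\}}$, choose $k\in M_1\setminus\{i\}$. The generator $r^k$ lies in $C_{\{i\}}$ and is positive in coordinate $k$. By (6) and (a), it is positive in all but at most one coordinate of $H$. So it links the two sets.

The induction hypothesis now gives a set $G'$ of generators of $C_{\{i\}}$, positive coefficients $\sigma',\tau',\gamma_{s'}$, and a zero set $I'\subseteq N'$. Put

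$$\zeta=\sigma'\beta+\tau'\beta'-\sum_{s'\in G'}\gamma_{s'}s'_N .$$

Every term vanishes in coordinate $i$. Thus (i) holds, and $I=I'\cup\{i\}$. Substituting (5) puts $\zeta$ in the form (4), with

$$G=G'\cup\{s\},\qquad \sigma=\tau't,\qquad \tau=\sigma'+\tau',\qquad \gamma_s=\tau't\alpha_i/s_i .$$

Since $s_i>0$, we have $s\notin G'$, which gives (ii). The span in (iii) contains $\beta_I$, $\beta'_I$ and $s'_I$ for $s'\in G'$. By induction these span the hyperplane of $R^I$ on which coordinate $i$ vanishes. The span also contains $s_I$, which lies outside that hyperplane. Q.E.D.

**Theorem 3.** Let $C$ be simple. Let $z\in C$ be nonzero, with $Z(z)\ne\emptyset$, and let $h\in L$ be positive on $Z(z)$. Then $L$ has a basis of generators in which all coefficients of $z+\varepsilon h$ are positive for every sufficiently small $\varepsilon>0$.

*Proof.* We use induction on $p$. If $z$ is a multiple of a generator $r$, the basis in (b) has the required property. This covers $p=1$.

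Otherwise put $Z=Z(z)$ and choose a generator $r$ of $C_Z$. Let $\lambda$ be the largest number with $z'=z-\lambda r\ge0$. Then $\lambda>0$ and $z'\ne0$. The set $N=Z(z')$ is the disjoint union of $Z$ and a nonempty set $K$ on which $r$ is positive. Put

$$\delta=\min_{j\in K}h_j/r_j,\qquad \alpha=r_N,\qquad \beta=(h-\delta r)_N .$$

Both vectors are nonnegative. The zero set of $\alpha$ is $Z$, and that of $\beta$ is a nonempty set $M\subseteq K$.

We claim that there are a set $G$ of generators, positive numbers $\gamma_s$ and a real number $\eta$ such that

$$h'=h-\eta r-\sum_{s\in G}\gamma_s s$$

has these properties: $h'_N\ge0$; the zero set $I$ of $h'_N$ is a proper subset of $N$; and $r_I$ together with the $s_I$, $s\in G$, forms a basis of $R^I$.

If $|M|=1$, take $G=\emptyset$ and $\eta=\delta$, so that $I=M$.

If $|M|\ge2$, choose $k\in Z$. By (a), the generator $r^k$ links $Z$ and $M$. Also $C_N$ contains $z'\ne0$. Apply Lemma 2, scaling (4) so that $\tau=1$, and take $\eta=\delta-\sigma$. Then $h'_N=\zeta$, so $h'_N\ge0$ and $I\ne N$. Since $\zeta_I=0$, the vector $\beta_I$ is a linear combination of $r_I$ and the $s_I$. By (ii) and (iii), these $|I|$ vectors form a basis of $R^I$. This proves the claim.

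The pair $z',h'$ satisfies the hypotheses of the theorem in the lower-dimensional cone $C_I$. Indeed, the zero set of $z'$ there is $N\setminus I\ne\emptyset$, and $h'\in L_I$ is positive on it. By induction, $z'+\varepsilon h'$ has positive coefficients, for small $\varepsilon>0$, in some basis of $L_I$ consisting of generators.

By the claim and (c), adding $r$ and $G$ to that basis gives a basis of $L$. The identity

$$z+\varepsilon h=(\lambda+\varepsilon\eta)\,r+\varepsilon\sum_{s\in G}\gamma_s s+(z'+\varepsilon h')$$

completes the proof. Q.E.D.

**Theorem 4.** Let $C$ be simple, with $p\ge1$. Let $\bar z\in C$ be strictly positive and let $e$ be any generator. Then $\bar z$ is interior to the cone of a set of at most $p+2$ generators that includes $e$.

In particular, under (A1) and (A2) every binding constraint belongs to a defining set of at most $p+2$ constraints. For every $p\ge2$ this bound is best possible.

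*Proof.* Let $\lambda>0$ be the largest number with $z=\bar z-\lambda e\ge0$. Then $Z(z)\ne\emptyset$, and $e$ is positive on $Z(z)$. Also $z\ne0$, because $e$ has a zero coordinate. Theorem 3, with $h=e$, gives a basis $B$ of generators such that $z+\varepsilon e$ is interior to $\operatorname{cone}B$ for some $0<\varepsilon<\lambda$. Hence

$$\bar z=(z+\varepsilon e)+(\lambda-\varepsilon)e$$

is interior to $\operatorname{cone}(B\cup\{e\})$. The remaining statements follow from Theorems 1 and 2. Q.E.D.

**Corollary 4.1.** Let $p\ge1$.

(i) Every interior point of a simple $p$-polytope is interior to the convex hull of at most $p+2$ vertices, one of which may be prescribed.

(ii) Every line meeting the interior of a simple $p$-polytope meets the interior of a $p$-simplex spanned by its vertices.

(iii) Every simplicial $p$-polytope has a set of at most $p+2$ facets whose defining halfspaces have a bounded intersection.

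For $p\ge2$ the number $p+2$ in (i) and (iii) is best possible.

*Proof.* The cone over a simple polytope, written in the slacks of its facets, is simple. Thus (i) is Theorem 4. For (ii), apply Theorem 3 at the point where the line enters the polytope.

For (iii), place the origin in the interior and apply (i) to the polar polytope, which is simple. For a set $W$ of its vertices, $\{x\mid ux\le1,\ u\in W\}$ is bounded exactly when $0$ is interior to $\operatorname{conv}W$. Sharpness follows from the polytope in Theorem 2(ii) and its polar. Q.E.D.

## 4. A Procedure for Generating a Defining Set

The proofs above give the following procedure. The set $F$ records the coordinates eliminated so far, so the current cone is $C_F$. The vectors $\alpha$ and $h$ are kept in $L$, and their restrictions to $N$ play the roles of $\alpha$ and $\beta$ in Lemma 2.

**Step 0.** Solve $(LP)$ and form $\bar z$. Choose a generator $e$. Set $z=\bar z-\lambda e$, with $\lambda$ maximal subject to $z\ge0$. Set $h=e$, $W=\{e\}$, $F=\emptyset$, and go to 1.

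**Step 1.** Find a generator $r$ vanishing on $Z(z)$, and add it to $W$. If $z$ is a multiple of $r$, add $r^i$ to $W$ for each $i\in Z(z)\setminus F$, and stop.

Otherwise choose $k\in Z(z)\setminus F$, and set $f=r^k$ and $\alpha=r$. Replace $z$ by $z-\lambda r$, with $\lambda$ maximal subject to nonnegativity, and then set $N=Z(z)\setminus F$. Replace $h$ by $h-\delta r$, with $\delta$ maximal subject to nonnegativity on $N$. Go to 2.

**Step 2.** Set $M_0=N\cap Z(\alpha)$ and $M_1=N\cap Z(h)$. If $M_1=\{j\}$, add $j$ to $F$ and go to 1. Otherwise go to 3.

**Step 3.** Apply Lemma 1 in $C_F$, with the linking generator $f$, to obtain $r$ and $i$. Add $s=r^i$ to $W$, and move $i$ from $N$ to $F$. Set

$$(\alpha,\ h)\leftarrow\Bigl(h,\ \ h+t\bigl(\alpha-\tfrac{\alpha_i}{s_i}s\bigr)\Bigr),$$

with $t$ maximal subject to the new $h$ being nonnegative on $N$. Set $f=r^k$ for some $k\in M_1\setminus\{i\}$, and go to 2.

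**Theorem 5.** Under (A1) and (A2), the procedure returns a defining set of at most $p+2$ constraints. Besides $(LP)$, it solves at most $p+1$ linear programs. For rational data it can be carried out in polynomial time.

*Proof.* Step 0 follows the proof of Theorem 4, and Step 1 that of Theorem 3. Steps 2 and 3 carry out the recursion of Lemma 2, and end with a positive multiple of $h'$. This proves correctness.

Each execution of Step 3, and each execution of Step 1 but the last, accounts for one element of $F$. At termination $F$ is a proper subset of $Z(z)$, so $|F|\le p-1$. Thus Steps 0, 1 and 3 are executed at most $p+1$ times in all. Each needs one linear program, together with ratio tests and at most $p+1$ pivots. In Step 3 this program is

$$\min\{\psi(\xi)\mid \xi\in C_{F\cup M_1},\ \varphi(\xi)=1\}.$$

It remains to bound the size of the numbers. Generators can be scaled to have polynomial size. The multipliers $\lambda$ that determine $z$ solve a triangular system whose entries are coordinates of generators and of $\bar z$. So $z$ has polynomial size.

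On entry to Step 2 we have $|W|\le|F|+2$, and $\alpha,h\in\operatorname{span}W$. Whenever an index enters $F$, some vector of $\operatorname{span}W$ is nonzero in that coordinate and zero in the earlier ones: this is $s$ in Step 3 and $\alpha$ in Step 2. For $j\in M_1$, the current $\alpha$ vanishes on $F$ but not at $j$. Hence restriction maps $\operatorname{span}W$ onto $R^{F\cup\{j\}}$, and its kernel is the line through $h$. By Cramer's rule, $h$ can be rescaled to polynomial size. Each $\alpha$ is a generator or an earlier $h$. Q.E.D.

**Discussion.** Under (A1) and (A2), the procedure can supply the initial constraints for the algorithm of [1], and the relaxed master problem then need not be tested and repaired. We make no claim about the number of integer iterations that follow.

The procedure may return $p+2$ constraints when $p+1$ would do. The only simple polytopes we know to require $p+2$ are combinatorially products of two simplices. We have not determined whether there are others.

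## 5. Numerical Example

The case $p=3$ of Theorem 2(ii) is

$$\begin{aligned}\min\ \ &x_1+x_2+x_3+x_4+2x_5\\ &-x_1+x_3+y_1=\tfrac12\\ &-x_2+x_3+y_2=\tfrac12\\ &-x_4+x_5+y_3=\tfrac12\\ &x\ge0,\quad y\in\{0,1\}^3 .\end{aligned}$$

Here $\bar w_0=0$, $\bar y=(\frac12,\frac12,\frac12)$ and, omitting $z_0$, $\bar z=(1,1,1,1,2)$. The six generators are $[i,j]$, with $i\in\{1,2,3\}$ and $j\in\{4,5\}$.

**Step 0.** Choose $e=[1,5]$. Then $z=(0,1,1,1,1)$ and $h=[1,5]$.

**Step 1.** Choose $r=[2,4]$. Then $f=[1,4]$, $\alpha=[2,4]$, $z=(0,0,1,0,1)$, $N=\{1,2,4\}$ and $\delta=0$.

**Step 2.** We have $M_0=\{1\}$ and $M_1=\{2,4\}$, so there is a tie.

**Step 3.** Lemma 1 gives $r=[1,5]$, $i=4$ and $s=[1,4]$. The vector

$$h+t(\alpha-s)=(1-t,\ t,\ 0,\ 0,\ 1)$$

gives $t=1$. Now $h=[2,5]$, $F=\{4\}$ and $N=\{1,2\}$.

**Step 2.** We have $M_1=\{1\}$, so $F=\{1,4\}$.

**Step 1.** The vector $z=[3,5]$ is a generator. We add it and its neighbor $[2,5]$, and stop.

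The five constraints obtained are:

| Generator | Constraint | Weight |
|---|---|---|
| $[1,4]$ | $w_0+2y_1-y_2+2y_3\ge 3/2$ | $1/6$ |
| $[2,4]$ | $w_0-y_1+2y_2+2y_3\ge 3/2$ | $1/6$ |
| $[1,5]$ | $w_0+2y_1-y_2-y_3\ge 0$ | $1/6$ |
| $[2,5]$ | $w_0-y_1+2y_2-y_3\ge 0$ | $1/6$ |
| $[3,5]$ | $w_0-y_1-y_2-y_3\ge -3/2$ | $1/3$ |

Their weighted sum is $w_0\ge0$. At $w_0=0$ all five must therefore be tight, which forces $y=\bar y$.

By Theorem 2, no four of the six binding constraints are defining. For instance, if $[2,5]$ is removed from the table, every point $y=(\frac12,\frac12-\theta,\frac12+\theta)$ with $0\le\theta\le\frac12$ is optimal.
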